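# The Price of Robustness in SDE-Based Variational Formulations of Linear PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Losses based on backward stochastic differential equations (BSDEs) are attractive for learning solutions of linear Kolmogorov PDEs, because their gradient noise vanishes at the solution while that of the Feynman–Kac loss does not. This comparison is made per sample, and one exact sample of the BSDE loss evaluates the network infinitely often. We ask what remains when evaluations are counted instead. Consider an adaptive unbiased estimator that uses $n$ gradients or Hessian-vector products on average, and whose variance is at most $\alpha$ times the Feynman–Kac loss plus $\beta$ times a measure of the network's error. For uniformly elliptic equations in any dimension $d$, we determine exactly which guarantees can hold for all terminal conditions. If the error is the BSDE loss, the condition is $\alpha\ge 1/n$ regardless of $\beta$, so plain Monte Carlo is optimal. If it is the PDE residual with an arbitrary time weight, the condition is $\alpha+\beta/(d+1)\ge 1/n$. For the heat equation with polynomial data, we construct an exactly robust replacement of the Itô integral from $O(d)$ gradients and show that this order is optimal.

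## 1. Introduction

This paper determines how much variance reduction an approximate solution of a linear Kolmogorov PDE can provide per evaluation.

Richter and Berner (2022) compare two losses for training a network $u$ on such an equation. The Feynman–Kac (FK) loss regresses on noisy terminal values. The BSDE loss additionally subtracts an Itô integral of $\nabla u$. They prove that the second loss is *robust*: its gradient variance is zero at the solution and small nearby, with a constant that does not involve the terminal condition.

Their own heat equation example shows why cost matters. Take standard Brownian motion from the origin on $[0,1]$, the terminal condition $|x|^2$, and an exact network. One FK sample has variance $2d$. Subtracting a Riemann sum with $J$ equal steps leaves
$$\sum_{j=1}^J|W_{j/J}-W_{(j-1)/J}|^2-d,$$
which has variance $2d/J$. The mean of $J$ independent FK samples has exactly the same variance. Per evaluation, nothing has been gained.

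Is this a defect of Riemann sums, or does robustness have a price that every method must pay? Our contributions are as follows:

- No unbiased estimator of finite cost inherits the guarantee of the BSDE loss uniformly over terminal conditions. It cannot even lower the FK noise by a constant factor (Theorem 2.4).
- If the error is measured by the time-weighted PDE residual, robustness costs exactly $d+1$ evaluations per sample. We obtain the entire trade-off, for every dimension and budget (Theorem 2.6).
- For the heat equation with polynomial data, the guarantee of the BSDE loss can be recovered without second derivatives, at a price of order $d$ that cannot be lowered (Theorems 3.1 and 3.2).

### 1.1 Related Work

The two losses go back to Beck et al. (2021) and E et al. (2017), the Itô control variate to Newton (1994), and the notion of robustness at the solution to Nüsken and Richter (2021). Correcting an approximate solution by sampling its residual is the basis of Gobet and Maire (2005) and, for neural networks, of Fan et al. (2025). The upper bound in Theorem 2.6 is a version of this known idea, and the new part of that theorem is the matching lower bound. Hu et al. (2024) make residuals cheaper by randomized trace estimation. Park and Tu (2025) study the bias that time discretization introduces into BSDE losses.

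Lower bounds for Riemann approximations of stochastic integrals appear in Geiss (2002), Hujo (2006) and Fukasawa (2011). We allow arbitrary adaptive algorithms, which need not follow a trajectory. Blanchet et al. (2023) obtain minimax rates for regression-adjusted control variates, in a model where no approximate PDE solution is supplied.

Our proofs are related to lower bounds for trace estimation (Wimmer et al., 2014; Meyer et al., 2021) and use Gaussian conditioning as in Simchowitz et al. (2018). Applied to a single Hessian, such bounds say nothing beyond $d$ evaluations. Theorem 2.6 holds for every budget, so it also rules out savings from sharing work across a batch. We further use random bump functions (Bakhvalov, 1959) and squared kernels, known from lower bounds for quadrature (Hinrichs et al., 2022). The multiscale argument for Theorem 2.4 is similar in spirit to Xun and Price (2026), who study diffusion sampling.

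### 1.2 Notation

The symbols $\nabla$ and $\nabla^2$ refer to the space variable. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|Y\|_2=\mathbb E[Y^2]^{1/2}$, and
$$\|f\|_{C^2}=\sup_x\big(|f|+|\nabla f|+|\nabla^2f|\big),\qquad \|e\|_*=\sup_{t\in[0,T]}\|e(\cdot,t)\|_{C^2}.$$
In $C_b^\infty$ and $C_b^{2,1}$, the function and all indicated derivatives are bounded. Constants $C$ may change from line to line.

## 2. Robust Estimators of Finite Cost

We consider the equation
$$(\partial_t+L)V=0,\qquad V(\cdot,T)=g,\qquad L=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla \tag{1}$$
on $\mathbb R^d\times[0,T]$, together with the process
$$\mathrm dX_t=b(X_t,t)\,\mathrm dt+\sigma(X_t,t)\,\mathrm dW_t,\qquad X_\tau=\xi .$$

**Assumption 1.** The coefficients $b$ and $\sigma$ are bounded and Lipschitz in $(x,t)$, and the $d\times d$ matrix $\sigma$ satisfies $\sigma\sigma^\top\succeq c_0I$ for some $c_0>0$. The pair $(\xi,\tau)$ is independent of $W$, all moments of $\xi$ are finite, and $\tau\le T_0$ for a constant $T_0<T$.

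For example, $(\xi,\tau)$ may be a single point or follow the empirical distribution of a training batch.

An *instance* is a pair $(g,u)\in C^2\times C^{2,1}$ which, together with these derivatives, grows at most polynomially. As in Richter and Berner (2022), set
$$\Delta_u=g(X_T)-u(\xi,\tau),\qquad S_u=\int_\tau^T(\sigma^\top\nabla u)(X_t,t)\cdot \mathrm dW_t,$$
and define
$$\mathcal L_{\rm Eval}=\mathbb E[(V-u)^2(\xi,\tau)],\qquad \mathcal L_{\rm FK}=\mathbb E[\Delta_u^2],\qquad \mathcal L_{\rm BSDE}=\mathbb E[(\Delta_u-S_u)^2].$$
For classical solutions with polynomially growing gradient, their Proposition 2.2 and the Itô isometry give
$$\mathcal L_{\rm BSDE}=\mathcal L_{\rm Eval}+\mathbb E\int_\tau^T|\sigma^\top\nabla(V-u)|^2(X_t,t)\,\mathrm dt. \tag{2}$$

### 2.1 Estimators and Their Cost

All three losses, and also the "detach" and "grad" variants of that paper, have the same derivative with respect to the output bias of the network. It equals $-2D$, where
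$$D=\mathbb E[\Delta_u]=\mathbb E[(V-u)(\xi,\tau)].$$
Every gradient estimator must therefore estimate $D$. For a single starting point, this is also the task of correcting the network's prediction by simulation.

**Definition 2.1 (Estimator).** An estimator is a randomized adaptive algorithm with real output $\widehat D$. It knows $b$, $\sigma$ and the law of $(\xi,\tau)$. Computation, exact simulation of $X$, and values of $u$ on the support of $(\xi,\tau)$ are free. All other access to the instance consists of *evaluations* of two kinds:

1. Choose $(x,t)$ and receive $u,\partial_tu,\nabla u$ at $(x,t)$ and $g,\nabla g$ at $x$.
2. Choose a previously evaluated $(x,t)$ and a vector $v$, and receive $\nabla^2u(x,t)v$ and $\nabla^2g(x)v$.

The estimator has *cost at most* $n>0$ if the expected number of evaluations is at most $n$ on each instance.

**Definition 2.2 (Robustness).** Let $\mathcal E=\mathcal E(g,u)\ge0$ be an error measure. An estimator is $(\alpha,\beta)$*-robust with respect to* $\mathcal E$, where $\alpha,\beta\in[0,\infty)$, if
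$$\mathbb E[\widehat D]=D,\qquad \mathbb V[\widehat D]\le\alpha\,\mathcal L_{\rm FK}+\beta\,\mathcal E \tag{3}$$
on all instances, or on a specified class of them.

The coefficient $\alpha$ bounds the noise that remains at the solution, and $\beta$ measures stability around it. The mean of $K$ copies of $\Delta_u-S_u$ satisfies (3) with $(\alpha,\beta)=(0,1/K)$ and $\mathcal E=\mathcal L_{\rm BSDE}$, but its cost is infinite.

**Lemma 2.3 (Poisson batches).** *Let $Y_1,Y_2,\dots$ be independent copies of a square-integrable sample $Y$ that needs at most $c$ evaluations. Let $N$ be an independent Poisson variable with mean $\lambda$. Then $\sum_{i\le N}Y_i$ has mean $\lambda\mathbb E[Y]$, variance $\lambda\mathbb E[Y^2]$ and cost at most $c\lambda$.*

*Proof.* Condition on $N$ and use $\mathbb E[N]=\mathbb V[N]=\lambda$. ∎

Taking $Y=\Delta_u/n$ and $\lambda=n$ shows that the FK estimator is $(1/n,0)$-robust at cost $n$.

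### 2.2 Robustness with Respect to the BSDE Loss

One might hope to lower $\alpha$ by accepting a large $\beta$. This is impossible, even if the error is measured uniformly and includes two space derivatives.

**Theorem 2.4 (Optimality of the FK estimator).** *Let $\mathcal E=\mathcal L_{\rm BSDE}$ or $\mathcal E=\|u-V\|_*^2$. If an estimator of cost at most $n$ is $(\alpha,\beta)$-robust with respect to $\mathcal E$ on $C_b^\infty\times C_b^{2,1}$, then*
$$\alpha\ge \frac1n .$$

*Proof.* See Appendix B. ∎

Thus the stability bound in Proposition 2.7 of Richter and Berner (2022) has no unbiased counterpart of finite cost with a constant independent of $g$. The hard terminal conditions contain many spatial scales. At each scale the network makes a small error that depends almost only on time, and the estimator can inspect only a few scales.

### 2.3 Robustness with Respect to the Residual

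The norm $\|\cdot\|_*$ controls every derivative in (1) except $\partial_t$. Once the full residual $\rho_u=(\partial_t+L)u$ is controlled, robustness has a finite price.

A *weight* is a continuous function $w\colon[0,T]\to(0,\infty)$ with $\bar w:=1-\int_0^Tw>0$. It defines the residual loss
$$\mathcal L_w=\frac{\mathbb E\big[(g(X_T)-u(X_T,T))^2\big]}{\bar w}+\mathbb E\int_\tau^T\frac{\rho_u(X_t,t)^2}{w(t)}\,\mathrm dt .$$
Independently of $X$, draw a time $t$ from $w(t)\,\mathrm dt+\bar w\,\delta_T$ and set
$$R=\begin{cases}\mathbf 1_{\{t\ge\tau\}}\,\rho_u(X_t,t)/w(t),&t<T,\\ \big(g(X_T)-u(X_T,T)\big)/\bar w,&t=T.\end{cases}$$

**Lemma 2.5 (Residual sample).** *The sample $R$ needs at most $d+1$ evaluations and satisfies $\mathbb E[R]=D$ and $\mathbb E[R^2]=\mathcal L_w\ge\mathcal L_{\rm BSDE}$.*

*Proof.* The residual is determined by one evaluation of the first kind and the products of $\nabla^2u$ with the $d$ columns of $\sigma$. The formula for $\mathbb E[R^2]$ is immediate. Itô's lemma gives
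$$\mathbb E[R\mid\xi,\tau,W]=g(X_T)-u(X_T,T)+\int_\tau^T\rho_u(X_t,t)\,\mathrm dt=\Delta_u-S_u. \tag{4}$$
The other claims follow from $\mathbb E[S_u]=0$ and Jensen's inequality. ∎

Our main result states that no algorithm improves on mixing $R$ with FK samples.

**Theorem 2.6 (Exact price of robustness).** *Let $n>0$ and $\alpha,\beta\ge0$. The following are equivalent.*

*(i) For every weight $w$, some estimator of cost at most $n$ is $(\alpha,\beta)$-robust with respect to $\mathcal L_w$.*

*(ii) It holds that*
$$\alpha+\frac{\beta}{d+1}\ge\frac1n .$$

*Moreover, (ii) already follows if (i) holds for exponential weights and for smooth, compactly supported instances with $u(\cdot,T)=g$.*

*Proof.* See Appendix B. ∎

For given values of the two losses, the best of these guarantees is
$$\frac1n\min\big\{\mathcal L_{\rm FK},\,(d+1)\mathcal L_w\big\}.$$
In this worst-case sense, the network becomes useful as a control variate exactly when its residual loss falls below $\mathcal L_{\rm FK}/(d+1)$. Definition 2.1 covers adaptive time grids, antithetic and multilevel sampling, subsampled coordinates and randomized trace estimation. None of them moves this threshold.

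**Remark 2.7 (Origin of the constant).** The hard instances are locally of the form $g=\Phi^\top A\Phi$, where $A$ is a random symmetric matrix and $\Phi$ parametrizes a flat torus in a sphere. Each evaluation reveals at most one product of $A$ with a vector. The normalized residual is, up to a small error, the average of $v^\top Av$ over $d+1$ orthonormal vectors: $\Phi$ and its $d$ tangent directions. It therefore reduces the variance by the same factor by which it increases the cost.

**Remark 2.8 (Full gradients).** The estimator attaining (ii) is a sum of samples $\Delta_u$ and $R$. Multiply each by $-2\phi(\xi,\tau)$. By (4) and Lemma 2.3, the result is unbiased for the derivative of $\mathcal L_{\rm Eval}$ in direction $\phi$, with variance at most $4\sup|\phi|^2(\alpha\mathcal L_{\rm FK}+\beta\mathcal L_w)$. The same evaluations serve all directions.

**Remark 2.9 (Biased estimators).** Suppose that (3) is replaced by the same bound on the mean squared error. Then (i) still implies
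$$\alpha+\frac{\beta}{d+1}\ge\big(\sqrt n+\sqrt{d+1}\big)^{-2},$$
as shown in Appendix B. Bias therefore gives no leading-order gain when $n\gg d$.

## 3. Example: Heat Equation with Polynomial Data

The preceding lower bounds use oscillatory terminal conditions. We now show that the price is also of order $d$ for polynomials of fixed degree, with the error measured by the BSDE loss itself. Throughout this section, $b=0$, $\sigma=I$, $T=1$ and $(\xi,\tau)=(0,0)$.

### 3.1 A Finite Replacement for the Itô Integral

Fix a degree $q\ge1$. We combine three quadrature rules, with all random ingredients independent.

*Time.* Let $U$ be uniform on $[0,1]$ and set $s_j=1-(j-U)/(2q)$ for $j=1,\dots,q$. Let $a_j$ be the weights for which $\sum_ja_jf(s_j)=\int_0^1f$ for all polynomials $f$ of degree less than $q$.

*Angle.* Let $\gamma_l=2\pi l/(2q+1)$ for $l=0,\dots,2q$. Let $c_l$ be the weights for which $\sum_lc_lf(\gamma_l)=f'(0)$ for all trigonometric polynomials $f$ of degree at most $q$.

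*Space.* Let $e_1,\dots,e_d$ be a uniformly random orthonormal basis. Draw $(\varrho_1,\varrho_2)$ with density $(\varrho_1-\varrho_2)^2/(4d)$ relative to two independent $\chi^2_d$ variables. For $f\colon\mathbb R^d\to\mathbb R$, set
$$\bar f(\varrho)=\frac1d\sum_{i=1}^df(\sqrt\varrho\,e_i),\qquad \mathcal Qf=\frac{(d-\varrho_2)\bar f(\varrho_1)-(d-\varrho_1)\bar f(\varrho_2)}{\varrho_1-\varrho_2}.$$
This is a spherical-radial rule in the style of Genz and Monahan (1998), with radial part from Ermakov and Zolotukhin (1960).

For a vector field $r(x,t)$, use the Gaussian rotation of Maurey and Pisier (Pisier, 1986) to define
$$h_r(s,\gamma,z,y)=r\big(s(z\cos\gamma+y\sin\gamma),s^2\big)\cdot(z\sin\gamma-y\cos\gamma).$$
Our estimator is
$$\widehat S_r=\sum_{j,l}a_jc_l\,\mathcal Q\big[h_r(s_j,\gamma_l,W_1,\cdot)\big],\qquad \widehat D=g(W_1)-u(0,0)-\widehat S_{\nabla u}. \tag{5}$$

**Theorem 3.1 (Exact robustness from gradients).** *The estimator (5) uses $1+2q(2q+1)d$ evaluations, all of the first kind. It is unbiased on every instance, and*
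$$\mathbb E[\widehat D^2]\le C_q\Big(\mathcal L_{\rm BSDE}+\min_{\deg P\le q}\mathbb E\big[(g-P)^2(W_1)\big]\Big),$$
*where $P$ ranges over polynomials and $C_q$ depends only on $q$.*

*Proof.* See Appendix B. ∎

By Lemma 2.3, every budget $n$ therefore admits an estimator that is $(0,C_q'd/n)$-robust with respect to $\mathcal L_{\rm BSDE}$ whenever $g$ is a polynomial of degree at most $q$. The network $u$ need not be a polynomial.

### 3.2 Optimality in High Dimensions

**Theorem 3.2 (Lower bound for polynomials).** *Fix $k\ge2$. Let $d\to\infty$, and let $n=o(d^k)$, $\alpha$ and $\beta$ depend on $d$. Suppose that an estimator of cost at most $n$ is $(\alpha,\beta)$-robust with respect to $\mathcal L_{\rm BSDE}$ on instances where $g$ and $u$ are polynomials of degree at most $2k$. Then*
$$\alpha+\frac\beta d\ge\frac{1-o(1)}n .$$
*With respect to $\mathcal L_w$ for the constant weight $w=1/2$, the same holds with $2k\beta/d$ in place of $\beta/d$.*

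*Proof.* See Appendix B. ∎

## 4. Conclusion

Counting evaluations changes the comparison between the FK and BSDE losses. Uniformly over terminal conditions, the robustness of the BSDE loss is unavailable at finite cost. It can be obtained at a factor of exactly $d+1$ if the error is measured by the residual, and at a factor of order $d$ for the heat equation with polynomial data.

These are worst-case statements in which the network is a black box and trajectories are free. They are compatible with observed gains on structured problems, or when simulation dominates the running time. The exact constant for a single fixed weight, and the extension of Theorem 3.1 to variable coefficients, remain open.

## A. Auxiliary Results

A *family* consists of a finite-dimensional Euclidean space $H$, a vector $\iota\in H$, and a linear map $A\mapsto(g_A,u_A)$ from $H$ to instances, such that $u_A=0$ on the support of $(\xi,\tau)$. The free values of $u$ then carry no information.

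The family has *rate* $\lambda$ if one can measurably assign a subspace of $H$ to each finite sequence of queries, increasing along the sequence, with the following property. If $P_j$ is the orthogonal projection onto the subspace after $j$ queries, then $P_jA$ determines all answers so far, and $|P_j\iota|^2\le\lambda j$.

We always draw
$$A=\theta\iota+Z,\qquad \theta\sim\mathcal N(0,\nu),$$
where $\nu>0$ and $Z$ is an independent standard Gaussian vector in $H$. Expectations of losses refer to this prior.

**Lemma A.1 (Information bound).** *Suppose that an estimator of cost at most $n$ satisfies (3) on a family of rate $\lambda$. Then, for every $K\in\mathbb N$,*
$$\Big(\lambda Kn+\frac1\nu\Big)^{-1/2}\le\Big(\frac{\alpha\,\mathbb E[\mathcal L_{\rm FK}]+\beta\,\mathbb E[\mathcal E]}{K}\Big)^{1/2}+\|D-\theta\|_2. \tag{6}$$
*For $K=1$, a bound on the mean squared error suffices in place of (3).*

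*Proof.* Run the estimator $K$ times independently on the same instance. Let $\bar D$ be the average output and $N$ the total number of evaluations, so that $\mathbb E[N]\le Kn$. Let $\mathcal G_j$ be generated by the random seeds and $P_1A,\dots,P_jA$, with $P_0=0$ and $P_j=P_N$ for $j>N$.

We claim that, given $\mathcal G_j$, the variable $\theta$ is Gaussian with inverse variance $1/\nu+|P_j\iota|^2$, and $(I-P_j)Z$ is an independent standard Gaussian vector in $\ker P_j$. This holds for $j=0$. For the induction step, the projection $P'=P_{j+1}-P_j$ is $\mathcal G_j$-measurable. Given $\mathcal G_j$, the variables $\theta$, $P'Z$ and $(I-P_{j+1})Z$ are independent. Observing $P'A=\theta P'\iota+P'Z$ therefore adds $|P'\iota|^2$ to the inverse variance of $\theta$ and leaves $(I-P_{j+1})Z$ unaffected. This proves the claim.

The event $\{N=j\}$ belongs to $\mathcal G_j$, and on it $\bar D$ is $\mathcal G_j$-measurable. Summing over $j$ and using Jensen's inequality gives
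$$\|\bar D-\theta\|_2^2\ge\mathbb E\Big[\frac1{1/\nu+\lambda N}\Big]\ge\frac1{1/\nu+\lambda Kn}.$$
By (3), $\|\bar D-D\|_2$ is at most the first term on the right of (6). The triangle inequality concludes the proof. ∎

We use the lemma in the following way. Suppose that for every $\nu>0$ there is a sequence of families, error measures and estimators as in the lemma, with fixed $n,\alpha,\beta$, along which
$$\lambda\to1,\qquad\|D-\theta\|_2\to0,\qquad\mathbb E[\mathcal L_{\rm FK}]\le1+\nu,\qquad\limsup\mathbb E[\mathcal E]\le\eta+\nu. \tag{7}$$
Then, for all $K$ and $\nu$,
$$\frac K{Kn+1/\nu}\le\alpha+\eta\beta+(\alpha+\beta)\nu. \tag{8}$$
Letting $K\to\infty$ and then $\nu\to0$ yields $\alpha+\eta\beta\ge1/n$.

**Lemma A.2 (Quadratic families).** *Let $H$ consist of $M$-tuples of symmetric $\ell\times\ell$ matrices with the Frobenius inner product, and let $\iota=(I,\dots,I)$. A family of the form*
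$$g_A(x)=\sum_{m=1}^M\chi_m(x)\,\Phi_m(x)^\top A_m\Phi_m(x),\qquad u_A(x,t)=\psi(t)g_A(x)$$
*has rate $1$, provided that $\psi,\chi_m,\Phi_m$ are smooth and the $\chi_m$ have disjoint supports.*

*Proof.* Outside the supports, all answers vanish. For $x\in\operatorname{supp}\chi_m$, the product rule and the symmetry of $A_m$ show that an evaluation of the first kind is determined by $A_m\Phi_m(x)$. One of the second kind is determined by this already known vector and $A_m\partial_v\Phi_m(x)$. Each evaluation thus needs at most one new matrix-vector product.

Let $E_m$ be the orthogonal projection onto the span of the vectors multiplied by $A_m$ in the first $j$ evaluations. The answers are determined by
$$P_jA=\big(A_m-(I-E_m)A_m(I-E_m)\big)_{m\le M}.$$
This defines increasing orthogonal projections on $H$, and $|P_j\iota|^2=\sum_m\operatorname{rank}E_m\le j$. ∎

**Lemma A.3 (Decay of oscillations).** *For every $t''<T$,*
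$$\sup_{x\in\mathbb R^d,\ t\le t''}\big|\mathbb E[e^{\mathrm i\omega\cdot X_T}\mid X_t=x]\big|\to0\qquad\text{as }|\omega|\to\infty.$$
*In particular, the coordinates of $X_T$ have no atoms.*

*Proof.* We freeze the coefficients as in Fournier and Printems (2010). For $0<h\le\min\{1,T-t''\}$, put
$$\widetilde X=X_{T-h}+\sigma(X_{T-h},T-h)(W_T-W_{T-h}).$$
Assumption 1 and the Itô isometry give $\mathbb E|X_T-\widetilde X|\le Ch$, uniformly in the starting point. Since $\widetilde X$ is Gaussian given $X_{T-h}$, the supremum is at most $C|\omega|h+e^{-c_0|\omega|^2h/2}$. Take $h=|\omega|^{-3/2}$. The last claim follows from $\tau\le T_0$, because a distribution whose characteristic function vanishes at infinity has no atoms. ∎

We also use two consequences of the global and interior Schauder estimates (Ladyzhenskaya et al., 1968, Chapter IV, Theorems 5.1 and 10.1). Under Assumption 1, for $g\in C_b^\infty$:

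- **(S1)** The bounded solution $V$ of (1) lies in $C_b^{2,1}$, and $\|V(\cdot,t)-g\|_{C^2}\to0$ as $t\uparrow T$.
- **(S2)** For $t'<t''<T$, we have $\sup_{t\le t'}\|V(\cdot,t)\|_{C^2}\le C\sup_{x,\,t\le t''}|V(x,t)|$, with $C$ independent of $g$.

## B. Proofs

### Proof of Theorem 2.4

By (2), $\mathcal L_{\rm BSDE}\le C\|u-V\|_*^2$, so it suffices to treat $\mathcal E=\|u-V\|_*^2$. We verify (7) with $\eta=0$.

For an integer $M\ge2$, put $J=M^2$, $\delta=M^{-3}$ and $c=1-1/M$. Choose smooth $1$-periodic functions $\chi_1,\dots,\chi_M\colon\mathbb R\to[0,1]$ with $\int_0^1\chi_m=c/M$, such that $\chi_m$ is supported in the open interval $((m-1)/M,m/M)$ modulo $1$.

**Step 1: Separated scales.** We inductively choose frequencies $\kappa_j$ and times $T_0=t_0<t_1<\dots<t_J<T$. Write $g_{jm}(x)=\chi_m(\kappa_jx_1)$, and let $V_{jm}$ solve (1) with terminal condition $g_{jm}$.

Given $t_{j-1}$, fix $t_{j-1}<t'<t''<T$. The Fourier series of $\chi_m$ converges absolutely. Lemma A.3 therefore shows that $V_{jm}\to c/M$ uniformly on $\{t\le t''\}$ as $\kappa_j\to\infty$. By (S2), we can choose $\kappa_j$ such that, for all $m$,
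$$\|V_{jm}(\cdot,t)-c/M\|_{C^2}\le\delta\qquad\text{for }t\le t'.$$
By (S1), there is then $t^*\in(t',T)$ such that, for all $m$,
$$\|V_{jm}(\cdot,t)-g_{jm}\|_{C^2}\le\delta\qquad\text{for }t\ge t^*.$$

Choose $t_j\in(t^*,T)$ and smooth functions $\zeta_j,\psi_j\colon\mathbb R\to[0,1]$. We require that $\zeta_j=0$ up to $t_{j-1}$ and $\zeta_j=1$ from $t'$ on, and that $\psi_j=1$ up to $t^*$ and $\psi_j=0$ from $t_j$ on. Set
$$u_{jm}=\psi_j\zeta_j\,(V_{jm}-c/M)+(1-\psi_j)\,g_{jm}.$$
Then $u_{jm}=0$ for $t\le t_{j-1}$ and $u_{jm}=g_{jm}$ for $t\ge t_j$. Moreover,
$$V_{jm}-u_{jm}=\frac cM\psi_j+r_{jm}, \tag{9}$$
where
$$r_{jm}=\psi_j(1-\zeta_j)(V_{jm}-c/M)+(1-\psi_j)(V_{jm}-g_{jm})$$
satisfies $\|r_{jm}\|_*\le\delta$.

**Step 2: The family.** Let $H=\mathbb R^{J\times M}$, let every entry of $\iota$ equal $J^{-1/2}$, and set
$$(g_A,u_A)=J^{-1/2}\sum_{j,m}A_{jm}\,(g_{jm},u_{jm}).$$
Consider an evaluation at $(x,t)$. In each row $j$, there is at most one $m$ with $x\in\operatorname{supp}g_{jm}$, and we reveal that entry of $A$. If $t\in(t_{j-1},t_j)$ for some $j$, we also reveal all of row $j$. These at most $J+M$ entries determine the answer. The family thus has rate $\lambda=(J+M)/J=1+1/M$.

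**Step 3: The losses.** Since $\sum_m\chi_m\le1$, we have $\mathbb E[g_A(x)^2]\le\nu+1$ for each $x$. As $u_A(\xi,\tau)=0$, this gives $\mathbb E[\mathcal L_{\rm FK}]\le1+\nu$.

The variables $Y_j=M^{-1}J^{-1/2}\sum_mZ_{jm}$ are independent and centered, with variance $1/(MJ)$. By (9),
$$V_A-u_A=c\sum_{j=1}^J\psi_j(t)\Big(\frac\theta J+Y_j\Big)+r_A,$$
where $\|r_A\|_*$ has $L^2$ norm at most $\delta M\sqrt{J(1+\nu)}=\sqrt{1+\nu}/M$.

For every $t$, the sum $\sum_j\psi_j(t)Y_j$ is a convex combination of two consecutive tail sums $\sum_{j\ge l}Y_j$. Doob's inequality bounds the $L^2$ norm of their maximal absolute value by $2/\sqrt M$. Hence
$$\mathbb E[\mathcal E]^{1/2}\le\sqrt\nu+\frac2{\sqrt M}+\frac{\sqrt{1+\nu}}M .$$
Finally, all $\psi_j$ equal $1$ on $[0,T_0]$, so
$$\|D-\theta\|_2\le\frac{\sqrt\nu}M+\frac1{\sqrt M}+\frac{\sqrt{1+\nu}}M .$$
Letting $M\to\infty$ gives (7) with $\eta=0$. ∎

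### Proof of Theorem 2.6

**(ii) implies (i).** After decreasing $\alpha$ and $\beta$, we may assume equality in (ii). Let $N_1,N_2$ be independent Poisson variables with means $n^2\alpha$ and $n^2\beta/(d+1)^2$. Using independent samples, set
$$\widehat D=\frac1n\sum_{i\le N_1}\Delta_u^{(i)}+\frac{d+1}n\sum_{i\le N_2}R^{(i)}.$$
By Lemmas 2.3 and 2.5, its mean is $n(\alpha+\beta/(d+1))D=D$ and its variance is $\alpha\mathcal L_{\rm FK}+\beta\mathcal L_w$. Its cost is at most $n^2(\alpha+\beta/(d+1))=n$.

**(i) implies (ii).** We verify (7) with $\eta=1/(d+1)$.

**Step 1: An identity on the torus.** Let
$$\Psi(y)=d^{-1/2}(\cos y_1,\sin y_1,\dots,\cos y_d,\sin y_d)^\top.$$
The $d+1$ vectors $\Psi,\sqrt d\,\partial_1\Psi,\dots,\sqrt d\,\partial_d\Psi$ are orthonormal. Let $\Pi_y$ be the orthogonal projection onto their span. For a symmetric matrix $B$, put $F_B=\Psi^\top B\Psi$. Since $\sum_i\partial_i^2\Psi=-\Psi$,
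$$\frac12\operatorname{tr}\nabla^2F_B+\frac{d+1}dF_B=\frac1dF_B+\sum_i\partial_i\Psi^\top B\,\partial_i\Psi=\frac1d\langle B,\Pi_y\rangle. \tag{10}$$

**Step 2: The family.** Fix $\delta\in(0,1)$. By Lemma A.3, a sufficiently fine grid provides finitely many disjoint open cubes $Q_m$ of diameter at most $\delta$, and functions $\chi_m\in C_c^\infty(Q_m;[0,1])$, such that
$$\mathbb P(X_T\in Q_m)\le\delta,\qquad\sum_m\mathbb E[\chi_m(X_T)]\ge1-\delta.$$
Let $\sigma_m$ be the value of $\sigma(\cdot,T)$ at the center of $Q_m$. Fix a smooth function $\zeta\colon[0,T]\to[0,1]$, independent of $\delta$, with $\zeta=0$ on $[0,T_0]$ and $\zeta(T)=1$. For $\kappa\ge1$, set
$$\mu=\frac{d+1}d\kappa^2,\qquad y_m(x)=\kappa\sigma_m^{-1}x,\qquad\Phi_m=\Psi\circ y_m,\qquad\psi(t)=\zeta(t)e^{-\mu(T-t)}.$$
The resulting family of Lemma A.2 has rate $1$ and satisfies $u_A(\cdot,T)=g_A$. We pair it with the weight $w(t)=(1-\delta)\mu e^{-\mu(T-t)}$.

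**Step 3: The FK loss and the target.** Since $|\Phi_m|=1$, we have $\mathbb E[g_A(x)^2]\le\nu+1$ for all $x$. Thus $\mathbb E[\mathcal L_{\rm FK}]\le1+\nu$. Furthermore,
$$D=\theta\sum_m\mathbb E[\chi_m(X_T)]+\sum_m\langle Z_m,B_m\rangle,\qquad B_m=\mathbb E\big[(\chi_m\Phi_m\Phi_m^\top)(X_T)\big].$$
Here $|B_m|\le\mathbb P(X_T\in Q_m)$, so $\sum_m|B_m|^2\le\delta$. It follows that $\|D-\theta\|_2^2\le\nu\delta^2+\delta$.

**Step 4: The residual.** Put $\widetilde\rho=\mu^{-1}e^{\mu(T-t)}\rho_{u_A}$. This function vanishes outside the cubes. On $Q_m$, with $f_m=F_{A_m}\circ y_m$,
$$\mu\widetilde\rho=(\mu\zeta+\zeta')\chi_mf_m+\zeta L(\chi_mf_m).$$
The chain rule and (10) give
$$\mu f_m+\tfrac12\operatorname{tr}(\sigma_m\sigma_m^\top\nabla^2f_m)=\frac\mu{d+1}\langle A_m,\Pi_{y_m(x)}\rangle .$$

Derivatives of $f_m$ of order $i\le2$ are bounded by $C\kappa^i|A_m|$. On $Q_m$ we also have $|\sigma\sigma^\top(x,t)-\sigma_m\sigma_m^\top|\le C(\delta+T-t)$. All terms involving $b$, $\zeta'$ or a derivative of $\chi_m$ contain at most one derivative of $f_m$. Consequently, on $Q_m$,
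$$\Big|\widetilde\rho-\zeta\chi_m\frac{\langle A_m,\Pi_{y_m(x)}\rangle}{d+1}\Big|\le\Big(C(\delta+T-t)+\frac{C_\delta}\kappa\Big)|A_m|, \tag{11}$$
where $C$ is independent of $\delta$ and $\kappa$, and $C_\delta$ is independent of $\kappa$.

For a fixed projection $\Pi$ of rank $d+1$, the variable
$$\frac{\langle A_m,\Pi\rangle}{d+1}=\theta+\frac{\langle Z_m,\Pi\rangle}{d+1}$$
has second moment $\nu+1/(d+1)$. Also, $\mathbb E|A_m|^2$ depends only on $d$ and $\nu$.

The terminal term of $\mathcal L_w$ vanishes, so
$$(1-\delta)\,\mathbb E[\mathcal L_w]=\int_0^T\mu e^{-\mu(T-t)}\,\mathbb E\big[\mathbf 1_{\{t\ge\tau\}}\widetilde\rho(X_t,t)^2\big]\,\mathrm dt .$$
The measure $\mu e^{-\mu(T-t)}\mathrm dt$ has mass at most $1$ and integrates $(T-t)^2$ to at most $2/\mu^2$. Choose $\kappa$ so large that $C_\delta/\kappa+1/\mu\le\delta$. Since $X$ is independent of $A$, the bound (11) and Minkowski's inequality give
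$$\big((1-\delta)\,\mathbb E[\mathcal L_w]\big)^{1/2}\le\Big(\nu+\frac1{d+1}\Big)^{1/2}+C\delta .$$
Letting $\delta\to0$ gives (7) with $\eta=1/(d+1)$. ∎

### Proof of Remark 2.9

Put $a=\alpha+\beta/(d+1)$, so that $\alpha+\beta\le(d+1)a$. Inequality (8) with $K=1$ does not require unbiasedness. It gives
$$1\le a\,(n+1/\nu)\big(1+(d+1)\nu\big).$$
For $\nu=(n(d+1))^{-1/2}$, the right-hand side equals $a(\sqrt n+\sqrt{d+1})^2$. ∎

### Proof of Theorem 3.1

The number of evaluations follows from (5).

**Step 1: The spatial rule.** Let $\mathsf m$ denote the $\chi^2_d$ distribution, which has mean $d$ and variance $2d$. Integrating against the density of $(\varrho_1,\varrho_2)$, conditionally on the basis $e$, gives
$$\mathbb E[\mathcal Qf\mid e]=\int\bar f\,\mathrm d\mathsf m,\qquad \mathbb E[(\mathcal Qf)^2\mid e]=\int\bar f^2\,\mathrm d\mathsf m-\frac1{2d}\Big(\int(d-\varrho)\bar f\,\mathrm d\mathsf m\Big)^2.$$
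If $\varrho\sim\mathsf m$ is independent of $e$, then each $\sqrt\varrho\,e_i$ is standard Gaussian. For $Y\sim\mathcal N(0,I)$, Jensen's inequality therefore yields
$$\mathbb E[\mathcal Qf]=\mathbb E[f(Y)],\qquad\mathbb E[(\mathcal Qf)^2]\le\mathbb E[f(Y)^2]. \tag{12}$$
If $f(y)=a+y^\top By$, then $\bar f(\varrho)=a+\varrho\operatorname{tr}B/d$ is affine, and so
$$\mathcal Qf=a+\operatorname{tr}B\qquad\text{almost surely.} \tag{13}$$

**Step 2: Mean and stability.** Take $Y$ independent of $W_1$. For fixed $\gamma$, the vectors $W_1\cos\gamma+Y\sin\gamma$ and $W_1\sin\gamma-Y\cos\gamma$ are independent standard Gaussians. Thus $h_r(s,\gamma,W_1,Y)$ has mean zero and second moment $\mathbb E|r(W_{s^2},s^2)|^2$.

The weights $a_j$ depend only on $U$. They are bounded by a constant depending on $q$, because the nodes have spacing $1/(2q)$. By (12), it follows that $\mathbb E[\widehat S_r]=0$, so $\widehat D$ is unbiased. Each $s_j^2$ has density at most $2q$, since $s_j\ge1/2$. Hence (12) and Minkowski's inequality give
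$$\mathbb E[\widehat S_r^2]\le C_q\int_0^1\mathbb E|r(W_t,t)|^2\,\mathrm dt. \tag{14}$$

**Step 3: Exactness.** Let $g$ be a polynomial of degree at most $q$. Then $V=\sum_i(1-t)^iL^ig/i!$, so $s\mapsto V(sz,s^2)$ is a polynomial of degree at most $q$. By (1), its derivative is
$$p_z(s)=\big(z\cdot\nabla V-s\operatorname{tr}\nabla^2V\big)(sz,s^2).$$
The function $\gamma\mapsto h_{\nabla V}(s,\gamma,z,y)$ is a trigonometric polynomial of degree at most $q$. Differentiating it at zero gives
$$\sum_lc_l\,h_{\nabla V}(s,\gamma_l,z,y)=\big(z\cdot\nabla V-s\,y^\top\nabla^2V\,y\big)(sz,s^2).$$
By (13), applying $\mathcal Q$ in $y$ turns this into $p_z(s)$. The time rule now yields
$$\widehat S_{\nabla V}=\int_0^1p_{W_1}(s)\,\mathrm ds=g(W_1)-V(0,0).$$
By linearity, $\widehat D=D+\widehat S_{\nabla(V-u)}$. Together with (14) and (2), this shows $\mathbb E[\widehat D^2]\le C_q\mathcal L_{\rm BSDE}$.

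For general $g$, replacing $g$ by a polynomial $P$ changes both $\widehat D$ and $\Delta_u-S_u$ by $(P-g)(W_1)$. Two applications of the triangle inequality give the stated bound. ∎

### Proof of Theorem 3.2

Apply Lemma A.2 with $M=1$, $\chi_1=1$, $\psi=1$ and $\Phi_1(x)=(x/\sqrt d)^{\otimes k}$. Writing $p=2k$, we obtain a family of rate $1$ with
$$u_A(x,t)=g_A(x)=\theta\,(|x|^2/d)^k+G(x),\qquad \mathbb E[G(x)G(y)]=(x\cdot y/d)^p,$$
where $G$ is centered and independent of $\theta$. Note that $u_A(0,0)=0$. Implied constants below depend only on $k$. We repeatedly use that $W_s\cdot W_t/d\to\min\{s,t\}$ in every $L^r$ with $r<\infty$, uniformly in $s,t\in[0,1]$.

First,
$$\mathbb E[\mathcal L_{\rm FK}]=(1+\nu)\,\mathbb E\big[(|W_1|^2/d)^p\big]=(1+\nu)(1+o(1)).$$
Next, $\mathbb E[(|W_1|^2/d)^k]=1+O(1/d)$. For an independent copy $W'$ of $W$, the variable $\mathbb E[G(W_1)\mid G]$ has variance
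$$\mathbb E\big[(W_1\cdot W_1'/d)^p\big]=(p-1)!!\,d^{-p}\,\mathbb E|W_1|^p=O(d^{-k}).$$
Therefore $\|D-\theta\|_2^2=O(\nu d^{-2}+d^{-k})$.

By (4), $\Delta_u-S_u=\int_0^1Lg_A(W_t)\,\mathrm dt$. Direct differentiation gives
$$L(|x|^2/d)^k=k\,\frac{d+p-2}d\,(|x|^2/d)^{k-1}$$
and
$$\mathbb E[LG(x)\,LG(y)]=\frac{p(p-1)}{4d^p}\Big[(2d+4p-8)(x\cdot y)^{p-2}+(p-2)(p-3)|x|^2|y|^2(x\cdot y)^{p-4}\Big].$$
It follows that, uniformly in $s$ and $t$,
$$\mathbb E[Lg_A(W_s)\,Lg_A(W_t)]=\frac{p(p-1)}{2d}\min\{s,t\}^{p-2}+o(1/d)+O(\nu).$$
The integral of $\min\{s,t\}^{p-2}$ over $[0,1]^2$ is $2/(p(p-1))$, and $\int_0^1t^{p-2}\,\mathrm dt=1/(p-1)$. With $w=1/2$, we conclude that
$$\mathbb E[\mathcal L_{\rm BSDE}]=\frac{1+o(1)}d+O(\nu),\qquad\mathbb E[\mathcal L_w]=\frac{2k+o(1)}d+O(\nu).$$

Choose $K=\lceil d^{3/2}/n\rceil$ and $\nu=(\log d)/(Kn)$. Since $k\ge2$, we have $d^{3/2}\le Kn=o(d^k)$. Hence
$$\nu=o(1/d),\qquad1/\nu=o(Kn),\qquad\|D-\theta\|_2^2=o\big(1/(Kn)\big).$$
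Substituting these estimates into (6) proves both claims. ∎
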